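# On Bounding the Generalization Error of Low Rank and Sparse Compression without Covering Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Low-rank and sparse compression fits a layer of a deep model to a sample of its feature maps. Yu, Liu, Wang and Tao bounded the generalization error of this fit for independent, identically distributed examples, assuming that every admissible reconstruction error lies in $[0,b]$. Here we give a short proof of their theorem. Hoeffding's inequality shows that the weight matrices whose error is badly estimated occupy little volume. Every shrunken copy of the convex hull of the admissible matrices therefore contains a well-estimated matrix, and this controls all the others. The proof has three features: (a) it constructs no net and uses no covering number, (b) it needs no norm bound on the factors or the features, and (c) for rank $r\ge1$, it allows all three unspecified constants of the theorem to equal 1 and removes the additive term $4/n$.*

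## 1. Introduction

A trained layer with weight matrix $W$ can be compressed by replacing $W$ with $UV+S$, where $UV$ has low rank and $S$ is sparse. Yu et al. [1] choose these components by reconstructing the output features of the layer on a small sample. Their Theorem 1 supports this practice by bounding the gap between the empirical and expected reconstruction errors, uniformly over all admissible decompositions.

The usual route to such a bound has three stages. One bounds the norms of the parameters and the data to obtain a Lipschitz constant. One then builds a finite net and estimates its size. Finally, one combines Hoeffding's inequality with a union bound.

However, the reconstruction error is a convex function of the single matrix $M=UV+S$. Its bound $b$ therefore extends to the convex hull $K$ of the admissible matrices. Shrinking $K$ by a factor $t$ toward any of its points keeps at least a fraction $t^{mk}$ of its volume, where $m\times k$ is the size of $W$. On the shrunken copy, the error differs from its value at that point by at most $4bt$. So it is enough to show that the badly estimated matrices fill less than a fraction $t^{mk}$ of $K$, and this follows by averaging Hoeffding's inequality over $K$.

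The complete proof is Section 5.1. It uses only the bounded-error hypothesis and i.i.d. sampling. Section 5.2 is a complement that treats small constants under explicit norm bounds.

## 2. Related Work

**Bounds by covering numbers.** Yu et al. [1] state that their analysis follows Liu et al. [2], who bound the covering number of a loss class through a Lipschitz estimate and then apply Hoeffding's inequality. We have not seen the supplementary material of [1], so our comparison rests on its main text and on [2]. For least squares, the covering argument appears in Cucker and Smale [3]. We use the same difference-of-squares estimate as they do.

The simplest earlier argument that we know applies this method directly to the matrix $UV+S$. It still needs a net and a lemma bounding its size, and in its usual form a bound on $\|x\|$. Our proof needs none of these.

**Bounds by Rademacher complexity.** Maurer and Pontil [4] obtain dimension-independent bounds for related reconstruction problems. This method gives bounds of the form $A/\sqrt n+b\sqrt{\ln(2/\delta)/(2n)}$ at best. Such a bound does not imply the theorem of [1], which places both terms under one square root. When $\ln(1/\delta)=n$, for example, that theorem allows only $O(\ln n/n)$ beyond the confidence term.

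**Bounds by volume.** The two ideas in our key lemma are known. Shrinking a convex set toward a point and comparing volumes is the device of Blum and Kalai [5] for universal portfolios. It was also used by Hazan et al. [6] and recently by Compton et al. [7]. Bounding the volume of the bad hypotheses by Fubini's theorem and Markov's inequality appears in Blanchard and Fleuret [8, Sections 2.2–2.3]. It is close to PAC-Bayesian analysis with a uniform prior, which Audibert and Catoni [9] use for least squares. Our contribution is to combine these ideas into a short proof of the theorem of [1], with explicit constants.

## 3. Deep Compression Model

Fix integers $m,k,r\ge1$ and $c\ge0$, a matrix $W\in\mathbf R^{m\times k}$, and a tolerance $\gamma\ge0$. Let $\mathcal T$ be a fixed nonempty set of triples $\theta=(U,V,S)$ satisfying

$$U\in\mathbf R^{m\times r},\quad V\in\mathbf R^{r\times k},\quad S\in\mathbf R^{m\times k},\quad \operatorname{card}(S)\le c,\quad \|W-UV-S\|_F\le\gamma,$$

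where $\operatorname{card}(S)$ counts the nonzero entries of $S$. In [1], $\mathcal T$ consists of all such triples.

Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. pairs of input and output features, with values in a Borel set $\mathcal Z\subseteq\mathbf R^k\times\mathbf R^m$. For an $m\times k$ matrix $M$, define

$$f_M(x,y)=\|y-Mx\|_2^2,\qquad R(M)=\mathbb E f_M(x,y),\qquad R_n(M)=\frac1n\sum_{i=1}^n f_M(x_i,y_i).$$

We write $f_\theta$, $R(\theta)$ and $R_n(\theta)$ for these quantities at $M=UV+S$. The generalization error is

$$G=\sup_{\theta\in\mathcal T}|R(\theta)-R_n(\theta)|.$$

As in [1], $\theta_n$ and $\theta^*$ denote minimizers of $R_n$ and $R$ over $\mathcal T$. The bounds on $G$ do not require them to exist.

For $c_1\ge1$ and $\alpha,s\ge0$, we use the quantity $\beta$ of [1]:

$$\beta=\Big[(\sqrt{kr}+\sqrt{mr})c_1s+\sqrt2\,cs+\sqrt{kr}\,\alpha c_1+\sqrt c\,c_1^2\alpha(\sqrt{mr}+\sqrt{kr}+\sqrt2)+\sqrt2\,cc_1\alpha\Big]\alpha. \tag{1}$$

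## 4. Theoretical Analysis

Theorem 1 of [1] assumes that every $f_\theta$ takes values in $[0,b]$. It asserts the existence of $c_1\ge1$ and $\alpha,s\ge0$ such that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$R(\theta_n)-R(\theta^*)\le2G\le2b\sqrt{\frac{(mk+(m+k)r)\ln(4nc_1\beta)+\ln(1/\delta)}{2n}}+\frac4n. \tag{2}$$

We prove the following stronger statement.

**Theorem 1.** *Suppose that $0\le f_\theta\le b$ on $\mathcal Z$ for every $\theta\in\mathcal T$. Let $c_1\ge1$ and $\alpha,s\ge0$ be any numbers with $c_1\beta\ge3$. Then, for every $n\ge1$ and $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$, even with the term $4/n$ deleted.*

**Remark 1.** If $c_1,\alpha,s\ge1$, the first and third terms of (1) already give $\beta\ge3$. Thus $c_1=\alpha=s=1$ proves the theorem of [1]. In [1], the constants also serve as upper bounds on the factors and the features. However those bounds are defined, any valid choice with $\alpha,s\ge1$ is covered too.

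Smaller constants can also be kept, provided that they are actual norm bounds. The normalization below is our choice. It is suggested by Algorithm 1 of [1], in which $U$ has orthonormal columns, so that $\|UV\|_{\rm op}=\|V\|_{\rm op}$.

**Theorem 2.** *Suppose that $0\le f_\theta\le b$ on $\mathcal Z$ for every $\theta\in\mathcal T$. Suppose also that $\|x\|_2\le\alpha$ and $\|y\|_2\le s$ on $\mathcal Z$, and that $\|UV\|_{\rm op}\le c_1$ and $\max_{i,j}|S_{ij}|\le c_1$ on $\mathcal T$, where $c_1\ge1$. If $(4nc_1\beta)^{(m+k)r}\ge2$, then for every $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$.*

**Remark 2.** Some lower bound on $4nc_1\beta$ is necessary when the constants are prescribed. Take $n=1$ and $x=0$, and let $\|y\|_2^2$ equal $0$ or $b=16$ with equal probability. Then $2G=16$ always. With $s=4$ and $\alpha>0$ chosen so that $4c_1\beta=1$, the right side of (2) tends to $4$ as $\delta\to1$. This does not affect the existence statement of [1].

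## 5. Proofs

We use Hoeffding's inequality [10]: if $\xi_1,\dots,\xi_n$ are i.i.d. with values in $[0,b]$, where $b>0$, then for $u>0$,

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi_1\Big|>u\Big)\le2e^{-2nu^2/b^2}.$$

We assume $b>0$, since $G=0$ otherwise.

### 5.1. Proof of Theorem 1

Let $K$ be the closed convex hull of $\{UV+S:(U,V,S)\in\mathcal T\}$. It lies within distance $\gamma$ of $W$, so it is compact. Since $f_M(x,y)$ is convex and continuous in $M$, we have $0\le f_M\le b$ on $\mathcal Z$ for every $M\in K$.

Put $g=R-R_n$. This function is continuous on $K$ and measurable in the sample, hence jointly measurable. For $t\in(0,1]$, put

$$u=b\sqrt{\frac{mk\ln(1/t)+\ln(2/\delta)}{2n}}.$$

**Lemma 1.** *For fixed $t$ and $\delta$, with probability at least $1-\delta$, every $M\in K$ admits an $N\in K$ such that $M'=(1-t)M+tN$ satisfies $|g(M')|\le u$.*

*Proof.* Let $\mu$ be the uniform probability measure on $K$, taken in its affine hull of dimension $d\le mk$ (a point mass if $d=0$). Let $B=\{M\in K:|g(M)|>u\}$. By Fubini's theorem and Hoeffding's inequality,

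$$\mathbb E\,\mu(B)=\int_K\mathbb P(|g(M)|>u)\,d\mu(M)\le2e^{-2nu^2/b^2}=\delta t^{mk}.$$

By Markov's inequality, $\mu(B)<t^{mk}$ with probability at least $1-\delta$. For every $M\in K$, the set $(1-t)M+tK$ lies in $K$ and has measure $t^d\ge t^{mk}$. On this event it therefore contains a point outside $B$. ∎

**Passing from $M'$ to $M$.** Work on the event of Lemma 1, and take $M,N,M'$ as there. Their three residual vectors all have norm at most $\sqrt b$. In particular, $\|(N-M)x\|_2\le2\sqrt b$. Hence, on $\mathcal Z$,

$$|f_M-f_{M'}|=\big|\big\langle t(N-M)x,\ (y-Mx)+(y-M'x)\big\rangle\big|\le2t\sqrt b\,\|(N-M)x\|_2\le4bt. \tag{3}$$

So $R$ and $R_n$ each change by at most $4bt$, and $|g(M)|\le u+8bt$. Since $M$ is arbitrary,

$$G\le u+8bt.$$

**Choosing $t$.** We always have $G\le b$. If $G>u$, then $G^2-u^2=(G-u)(G+u)\le16b^2t$. The same bound on $G^2-u^2$ is trivial if $G\le u$. Therefore

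$$\frac{2nG^2}{b^2}\le mk\ln(1/t)+\ln(1/\delta)+\ln2+32nt. \tag{4}$$

Take $t=1/(4nc_1\beta)$, so that $t\le1/(12n)$. Then

$$\ln2+32nt\le\ln2+\tfrac83<2\ln12\le(m+k)r\ln(1/t).$$

Substituting into (4) gives the second inequality of (2), without the term $4/n$. The first follows from $R_n(\theta_n)\le R_n(\theta^*)$:

$$R(\theta_n)-R(\theta^*)\le[R(\theta_n)-R_n(\theta_n)]+[R_n(\theta^*)-R(\theta^*)]\le2G.\qquad∎$$

**Remark 3.** Taking $t=1/(32n)$ in (4) gives a bound with no auxiliary constants. With probability at least $1-\delta$,

$$G\le b\sqrt{\frac{mk\ln(32n)+\ln(2e/\delta)}{2n}}.$$

This does not use $r\ge1$. It therefore also yields (2) for pure pruning, where $r=0$ and $c\ge1$: the choice $c_1=1$, $\alpha=s=4$ gives $4c_1\beta\ge192\sqrt2>64e$.

### 5.2. Proof of Theorem 2

Put $\rho=(1+\sqrt c)c_1\alpha$. Since $\|S\|_{\rm op}\le\|S\|_F\le\sqrt c\,c_1$, we have $\|Mx\|_2\le\rho$ for every admissible $M=UV+S$, and hence for every $M\in K$. Thus $f_M\le(s+\rho)^2$. The right side of (2) increases with $b$, so we may assume $\sqrt b\le s+\rho$.

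Next,

$$\rho(s+\rho)=c_1\alpha\big[s+\sqrt c\,s+c_1\alpha+2\sqrt c\,c_1\alpha+c\,c_1\alpha\big]\le c_1\beta.$$

Indeed, the five terms in this bracket are bounded, in order, by the five terms in the bracket of (1). Here we use $c_1\ge1$, and $\sqrt c\le c$ for integers $c\ge0$.

Apply Lemma 1 with $t=1/(4nc_1\beta)$, which is less than 1 by hypothesis. Since $\|(N-M)x\|_2\le2\rho$, the first inequality in (3) gives

$$|f_M-f_{M'}|\le4t\rho(s+\rho)\le1/n.$$

Hence $G\le u+2/n$ with probability at least $1-\delta$. The hypothesis $\ln2\le(m+k)r\ln(4nc_1\beta)$ turns this into the second inequality of (2). The first was proved in Section 5.1. ∎

## 6. Conclusion

For i.i.d. examples and bounded reconstruction errors, the generalization theorem of Yu et al. follows from one application of Hoeffding's inequality and one comparison of volumes. The argument gives explicit universal constants and removes the term $4/n$. Like the original bound, ours retains the full dimension $mk$. It justifies fitting a compressed layer on a finite sample, but it does not show that low rank or sparsity reduces the sample size required.
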